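\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\complink}{\texttt{complete-linkage}\xspace}
\newcommand{\singlelink}{\texttt{single-linkage}\xspace}
\newcommand{\diam}{\mathtt{diam}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\dcl}{\mathtt{dist_{CL}}}
\newcommand{\pos}{\mathtt{pos}}
\newcommand{\Ball}{\mathtt{Ball}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathtt{DM}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}

\title{The cohesion of complete-link as a function of\\ the number of points and the number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
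\maketitle

\begin{abstract}
Among linkage methods, \complink is the traditional choice for building compact clusters. Yet its approximation factor for the maximum diameter, as a function of the number of clusters $k$, is no better than that of \singlelink. We show that the picture changes once the number of points $n$ is taken into account. Over all $n$-point metric spaces and all $k$, the worst-case factor of \complink is
\[
n^{\left(\frac12+o(1)\right)\frac{\ln\ln\ln n}{\ln\ln n}},
\]
whereas that of \singlelink is $\Omega(n)$.

More generally, we determine the factor as a function of both $n$ and $k\le n/2$, up to $1+o(1)$ in the exponent as $k$ grows. For example, it is $k^{o(1)}$ when $n$ is polynomial in $k$, it is $k^{1/3+o(1)}$ when $n=k^{\ln k}$, and it is $k^{3/4+o(1)}$ when $n=e^{\sqrt k}$.
\end{abstract}

\section{Introduction}

A hierarchical clustering arranges $n$ points into nested partitions, one for each number of clusters between $n$ and $1$. It is usually computed by a linkage method, which starts from singletons and repeatedly joins the two closest clusters. In \singlelink, two clusters are as close as their nearest pair of points. In \complink, they are as close as their farthest pair. The second rule is preferred when clusters of small diameter are wanted, because the first tends to form long chains.

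Worst-case analysis has had trouble explaining this preference. For the maximum diameter of a $k$-clustering, the approximation factor of \singlelink is $\Theta(k)$, and that of \complink is $\Omega(k)$ \citep{DLong05,AGRSW24}. \citet{DL24} did separate the two methods, but they had to change the benchmark: they compare the maximum diameter of the output with the optimal \emph{average} diameter.

The two $\Omega(k)$ bounds differ in one respect that the notation hides. For \singlelink, $2k-1$ points are enough, while the known instances for \complink have size exponential in $k$. The published lower bounds are therefore only logarithmic in $n$, and the published upper bounds allow a factor polynomial in $n$. Here we determine how badly \complink can behave on an input of a given size. The answer separates it from \singlelink under the standard benchmark.

\subsection{Our Results}

Let $(\X,\dist)$ be a finite metric space, and let $\diam(A)$ be the largest distance between two points of $A\subseteq\X$. The cost of a partition of $\X$ into $k$ clusters is the largest diameter of a cluster, and $\OPT(k)$ is the minimum cost of such a partition. We define $\rho(n,k)$ as the supremum of
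\[
\frac{\text{cost of the $k$-clustering built by \complink}}{\OPT(k)}
\]
over all metric spaces with $k<|\X|\le n$ and all ways of breaking ties. We also set $\rho(n):=\max_{k<n}\rho(n,k)$.

\medskip
\noindent{\bf Arbitrary $k$.} Our first result concerns all levels of the hierarchy at once.

\begin{theorem}\label{thm:A}
As $n\to\infty$,
\[
\rho(n)=n^{\left(\frac12+o(1)\right)\frac{\ln\ln\ln n}{\ln\ln n}}.
\]
\end{theorem}

Thus \complink is an $n^{o(1)}$-approximation in every metric space, but it has no polylogarithmic guarantee.

To compare with \singlelink, we use a simplified version of an instance from \citet{DL24}. Place $k-1$ points on a line with gaps $1-\epsilon$ and, far from them, $k$ points at mutual distance $1$. Then $\OPT(k)\le1$, but \singlelink puts the whole line in one cluster. Its worst-case factor is therefore at least $k-2$ whenever $k\le n/2$, and it is $\Omega(n)$ overall.

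\medskip
\noindent{\bf The trade-off between $n$ and $k$.} Our second result gives the joint dependence on the two parameters. Define
\begin{equation}\label{eq:theta}
\alpha:=1-\frac{\ln\ln k-\ln\ln\ln n}{\ln\ln n}
\qquad\text{and}\qquad
\theta:=\frac{\alpha}{1+\alpha}.
\end{equation}

\begin{theorem}\label{thm:B}
As $k\to\infty$, uniformly in $n$,
\[
\rho(n,k)=
\begin{cases}
\min\{k,\ (k\ln n)^{\theta}\}^{1+o(1)} & \text{if } k\le\sqrt n,\\[2pt]
\rho(n)^{1+o(1)} & \text{if } \sqrt n\le k\le n/2.
\end{cases}
\]
\end{theorem}

The following table lists some special cases. In every row, the factor of \singlelink is $\Theta(k)$.

\begin{center}
\begin{tabular}{ll}
\toprule
Number of points ($c$ is a constant) & Factor of \complink\\
\midrule
$n=k^{c}$, \ $c\ge2$ & $k^{(1+o(1))\ln\ln\ln k/\ln\ln k}$\\[2pt]
$n=\exp((\ln k)^c)$, \ $c>1$ & $k^{(c-1)/(2c-1)+o(1)}$\\[2pt]
$n=\exp(k^{c})$, \ $0<c<1$ & $k^{(1+c)/2+o(1)}$\\[2pt]
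$n\ge e^{k}$ & $k^{1+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

In particular, a factor of $k^{1-o(1)}$ requires $\exp(k^{1-o(1)})$ points, so the size of the known bad instances is essentially unavoidable. Our bounds are asymptotic. They are not meant to improve the explicit constants of \citet{DL24} for small $k$.

\medskip
\noindent{\bf Techniques.} If \complink performs badly, then there is a region in which many of its clusters overlap each optimal cluster. Overlapping clusters can stay unmerged only if they have different shapes. A large number of shapes, in turn, requires the volume of balls to grow quickly with the radius, and in a space of $n$ points this cannot go on for many scales.

Section~\ref{sec:first} counts shapes at one resolution and proves the upper bound of Theorem~\ref{thm:A}. Section~\ref{sec:better} counts them at many resolutions simultaneously and proves the upper bound of Theorem~\ref{thm:B}. Section~\ref{sec:lower} gives matching instances, in which every cluster stores a binary identifier in its shape, and completes the proofs of both theorems.

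\subsection{Related Work}

\noindent{\bf Complete-link in general metrics.}
\citet{DLong05} proved a lower bound of $\Omega(\log k)$. \citet{AGRSW24} raised it to $\Omega(k)$ and proved an upper bound of $O(k^{1.59})$. \citet{DL24}, whose work is our starting point, lowered the upper bound to $k^{1.30}$. They also showed that the cost of \complink is at most $k^{1.59}$ times the optimal average diameter, while for \singlelink this ratio can be $\Omega(k^2)$. We are not aware of an earlier bound on $\rho(n)$ that is sublinear from above or superlogarithmic from below. The gadget in Section~\ref{sec:lower} borrows from \citet{AGRSW24} the idea of clusters that gain one layer each time they double in size. The binary identifiers and the recursion are what make our instances small.

\medskip
\noindent{\bf Complete-link in fixed dimension.}
For normed spaces of constant dimension, \citet{ABKS14} proved a factor of $O(\log k)$, and \citet{GR17} improved it to $O(1)$. We use an idea from each paper. The first classifies clusters by the set of small balls that they meet. The second controls the last merges through the way the computed clusters intersect the optimal ones. In place of a dimension bound, we use a ball-growing argument, a standard tool that goes back at least to \citet{Awe85}. Our instances are general metrics, and we do not know whether our bounds are tight for Euclidean inputs of unrestricted dimension.

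\medskip
\noindent{\bf Other methods.}
The cohesion of average-link is studied by \citet{DL24} and by \citet{LB24}, and some bounds in the latter paper depend on $n$. Algorithms that are not linkage methods achieve a factor of $8$ for all $k$ simultaneously \citep{CCFM04,DLong05}. The best factor that a hierarchy can always attain is $3+2\sqrt2$ \citep{AR25}.

\section{Preliminaries}\label{sec:prelim}

An execution of \complink starts with the partition of $\X$ into singletons. At each iteration, it merges two clusters $A$ and $B$ that minimize
\[
\dcl(A,B):=\max\{\dist(a,b)\mid a\in A,\ b\in B\}.
\]
We call this minimum the \emph{height} of the merge. Heights never decrease along an execution, and the height of a merge equals the diameter of the cluster that it creates \citep[Proposition 2.1]{DL24}. For $t\ge0$, let $\C(t)$ be the clustering obtained after all merges of height at most $t$. These clusterings are nested, every cluster of $\C(t)$ has diameter at most $t$, and
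\begin{equation}\label{eq:sep}
\diam(A\cup B)>t\qquad\text{for all distinct }A,B\in\C(t).
\end{equation}
As in \citet{DL24}, a set of clusters is called a \emph{family}.

Until the end of Section~\ref{sec:better}, we fix a space with $k<|\X|\le n$, an execution, and an optimal $k$-clustering, whose clusters we call \emph{targets}. We scale the distances so that $\OPT(k)=1$, and we let $R$ be the cost of the $k$-clustering built by \complink. Our first step is to find a part of the input where every target is split among many clusters.

\begin{definition}
Let $D,H\ge1$ be real numbers. A \emph{$(D,H)$-core} is a nonempty union $Y$ of clusters of $\C(H)$ such that
\begin{itemize}
\item[(i)] the number of these clusters is larger than the number of targets that meet $Y$;
\item[(ii)] every target that meets $Y$ meets more than $D$ of these clusters.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:core}
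Let $D\ge1$ and $H=R/(10D^6)$. If $H\ge1$, then there is a $(D,H)$-core.
\end{proposition}

\begin{proof}
For a union $Y$ of clusters of $\C(t)$, let $N_t(Y)$ be the number of these clusters, and let $k(Y)$ be the number of targets that meet $Y$.

We will use the following pruning operation twice. Suppose that $N_t(Y)>d\cdot k(Y)$. Among the unions of clusters of $\C(t)$ that lie in $Y$ and satisfy this inequality, take a minimal one, $Y'$. It is nonempty. Moreover, every target that meets $Y'$ meets more than $d$ of its clusters. Otherwise, deleting the clusters met by that target would lower $N_t$ by at most $d$ and $k(\cdot)$ by at least $1$, which contradicts minimality.

The clustering $\C(R/2)$ has more than $k$ clusters. Pruning $\X$ with $t=R/2$ and $d=1$ gives a set $Y_0$. We claim that
\begin{equation}\label{eq:decay}
N_{5t}(Y_0)\le\tfrac34N_t(Y_0)\qquad\text{whenever }t\ge1\text{ and }5t\le R/2.
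\end{equation}
Call a cluster of $\C(t)$ in $Y_0$ \emph{idle} if it also belongs to $\C(5t)$. For each idle cluster $A$, choose another cluster $f(A)$ of $\C(t)$ in $Y_0$ such that some target meets both. This is possible by the choice of $Y_0$. We have $\diam(A\cup f(A))\le2t+1\le5t$, so $f(A)$ is not idle, by \eqref{eq:sep}. If $f(A)=f(A')$, then $\diam(A\cup A')\le3t+2\le5t$, so $A=A'$. Hence at most half of the clusters are idle. Each of the others is merged by height $5t$, and \eqref{eq:decay} follows.

Let $i=\lceil\log_{4/3}D\rceil$. Since $(4/3)^6>5$, we have $5^i\le5D^6$, and so $5^iH\le R/2$. Therefore,
\[
N_H(Y_0)\ge(4/3)^iN_{5^iH}(Y_0)\ge D\cdot N_{R/2}(Y_0)>D\cdot k(Y_0).
\]
Pruning $Y_0$ with $t=H$ and $d=D$ gives the core.
\end{proof}

When we work in a core $Y$, we discard all points outside it. In particular, for $t\le H$, the symbol $\C(t)$ then refers only to the clusters inside $Y$, and every remaining target meets more than $D$ of them. Choose one representative from each remaining target. Let $Z$ be the set of representatives, and let $z(x)$ be the representative of the target of $x$, so that $\dist(x,z(x))\le1$. We write $\Ball(x,r)$ for the closed ball in $Y$ and define its \emph{volume} as
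\[
V(x,r):=|Z\cap\Ball(x,r)|.
\]
For $r\ge1$, we have $1\le V(x,r)\le|Z|\le k$.

The next three propositions hold in every $(D,H)$-core. The first one splits clusters into large families that occupy small regions.

\begin{proposition}\label{prop:families}
Let $1\le h\le H$ and $\emptyset\ne Z'\subseteq Z$. The clusters of $\C(h)$ that meet the target of some point of $Z'$ can be partitioned into at most $k$ families with the following property: each family has more than $D$ clusters, and all of them lie in $\Ball(z,5h)$ for some \emph{center} $z\in Z'$.
\end{proposition}

\begin{proof}
As centers, take a maximal subset of $Z'$ whose pairwise distances exceed $3h$. No cluster meets the targets of two centers, since these centers would be within distance $h+2\le3h$. Give each center the more than $D$ clusters that meet its target. Each remaining cluster meets the target of some $z'\in Z'$, and we give it to a center within distance $3h$ of $z'$. Its points are within distance $3h+1+h\le5h$ of that center.
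\end{proof}

The second one cuts a ball into small cells and numbers them so that a large number certifies a small volume.

\begin{proposition}\label{prop:labels}
Let $z\in Y$, $s\ge0$ and $r\ge1$. There is a map $c$ from $\Ball(z,s)$ to the positive integers, called an \emph{$r$-labeling}, such that points with the same label are within distance $4r$, and
\[
c(x)\cdot V(x,r)\le V(z,s+r)\qquad\text{for every }x\in\Ball(z,s).
\]
\end{proposition}

\begin{proof}
For $i=1,2,\ldots$, choose an unlabeled point $x_i\in\Ball(z,s)$ that maximizes $V(x_i,r)$, and give label $i$ to all unlabeled points of $\Ball(z,s)$ within distance $2r$ of it. The balls $\Ball(x_i,r)$ are disjoint and lie in $\Ball(z,s+r)$. If $c(x)=i$, then each of the first $i$ balls has volume at least $V(x,r)$.
\end{proof}

The third one finds a point whose cluster rarely changes.

\begin{proposition}\label{prop:chain}
If $A\in\C(h)$ is the union of $p$ clusters of $\C(h/2)$, then there is a point $x_A\in A$ whose cluster takes part in at most $\log_2p$ merges with height in $(h/2,h]$.
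\end{proposition}

\begin{proof}
The merges that build $A$ from these clusters form a full binary tree with $p$ leaves. Such a tree has a leaf of depth at most $\log_2p$, and we take $x_A$ in that leaf.
\end{proof}

\section{A bound in terms of the number of points}\label{sec:first}

Here we prove the upper bound of Theorem~\ref{thm:A}. In a $(D,H)$-core, consider the potential
\[
\Phi(t):=\sum_{A\in\C(t)}\ \max_{x\in A}\frac1{V(x,11t)},\qquad 1\le t\le H.
\]
It decreases both when clusters merge and when balls grow. We have $\Phi(t)\le n$, and condition (i) in the definition of a core gives $\Phi(H)>1$. To bound $H$, we show that $\Phi$ drops by a factor of about $\ln^2D$ whenever $t$ grows by a factor of about $\ln\ln D$.

\begin{proposition}\label{prop:potential}
Let $K\ge4$, $M=\lfloor\log_2K\rfloor+1$ and $D=2Me^{2\sqrt K}$. In a $(D,H)$-core,
\[
\Phi\Big(\frac h{100M}\Big)\ge\frac K2\,\Phi(h)\qquad\text{whenever }100M\le h\le H.
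\]
\end{proposition}

\begin{proof}
Let $t=h/(100M)$, and call the clusters of $\C(t)$ \emph{pieces}. Partition $\C(h)$ by applying Proposition~\ref{prop:families} with $Z'=Z$. It suffices to compare the contributions of one family $F$ to the two sides. Let $z$ be its center and $v=V(z,6h)$. For $x\in\Ball(z,5h)$, we have $\Ball(z,6h)\subseteq\Ball(x,11h)$. Hence $F$ contributes at most $|F|/v$ to $\Phi(h)$.

Let $c$ be an $11t$-labeling of $\Ball(z,5h)$. Define the label of a piece inside this ball as the largest label of its points. For $A\in F$, let $W(A)$ be the sum of the labels of the pieces of $A$. Since $11t\le h$, we have $1/V(x,11t)\ge c(x)/v$. Thus the pieces of $A$ contribute at least $W(A)/v$ to $\Phi(t)$.

\medskip
\noindent{\bf Claim.} At most $D/2$ clusters $A\in F$ satisfy $W(A)\le K$.

\smallskip
\noindent{\it Proof of the claim.} Let $\tau_i=h/2+50ti$ for $0\le i\le M$, so that $\tau_M=h$. If $W(A)\le K$, then $A$ has at most $K$ pieces, and hence it contains at most $K$ clusters of $\C(h/2)$. By Proposition~\ref{prop:chain}, the cluster of $x_A$ changes fewer than $M$ times in $(h/2,h]$. So there are an index $i<M$ and a cluster $A'\subseteq A$ that belongs to both $\C(\tau_i)$ and $\C(\tau_{i+1})$. We encode $A$ by $i$ and the set of labels of the pieces of $A'$.

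Suppose that two distinct clusters $A$ and $B$ have the same code. Every piece of $B'$ has the same label as some piece of $A'$, so every point of $B'$ is within distance $t+44t$ of a point of $A'$. Then
\[
\diam(A'\cup B')\le\tau_i+45t\le\tau_{i+1},
\]
which contradicts \eqref{eq:sep}. Hence the codes are distinct. The set of labels in a code has sum at most $K$, and there are at most $e^{2\sqrt K}$ such sets (Proposition~\ref{prop:partitions}). The number of codes is thus at most $Me^{2\sqrt K}=D/2$. This proves the claim.

\medskip
Since $|F|>D$, at least half of the clusters of $F$ have $W(A)>K$. Their pieces contribute at least $(K/2)|F|/v$ to $\Phi(t)$.
\end{proof}

\begin{theorem}\label{thm:upper-n}
$\displaystyle\ln\rho(n)\le\frac{\ln n}{2\ln\ln n}\,\big(\ln\ln\ln n+O(1)\big)$.
\end{theorem}

\begin{proof}
Let $K=(\ln n/\ln\ln n)^2$, take $M$ and $D$ as in Proposition~\ref{prop:potential}, and let $H=R/(10D^6)$. If $H\ge1$, there is a $(D,H)$-core. Applying Proposition~\ref{prop:potential} a total of $i=\lfloor\log_{100M}H\rfloor$ times, starting from $h=H$, gives $(K/2)^i\le n$. Therefore,
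\[
\ln R\le\ln(10D^6)+\Big(1+\frac{\ln n}{\ln(K/2)}\Big)\ln(100M).
\]
This inequality is trivial if $H<1$. The result follows because
\[
\ln D=O\Big(\frac{\ln n}{\ln\ln n}\Big),\quad
\ln\frac K2=2\ln\ln n-O(\ln\ln\ln n),\quad
\ln(100M)=\ln\ln\ln n+O(1).\qedhere
\]
\end{proof}

\section{A better bound for few clusters}\label{sec:better}

When $k$ is much smaller than $\sqrt n$, the two reasons why $\Phi$ drops should be counted separately. The number of clusters can fall by a total factor of $n$, but volumes can grow only by a total factor of $k$.

We proceed in three steps. Lemma~\ref{lem:linear} shows that volumes always grow almost linearly with the radius. Lemma~\ref{lem:coding} is a sharper count of shapes. Lemma~\ref{lem:step} deduces from it that, at every height, either clusters merge very quickly or volumes grow much faster than linearly. We then follow these alternatives down the hierarchy.

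\begin{lemma}\label{lem:linear}
For every $\eta\in(0,1)$, there is a constant $c_\eta\ge1$ with the following property. In every $(D,H)$-core with $D\ge c_\eta$, we have $V(x,3h)\ge h^{1-\eta}/c_\eta$ for all $x\in Y$ and $1\le h\le H$.
\end{lemma}

\begin{proof}
Choose an integer $M$ with $M\ge(24M)^{1-\eta}$, and let $c_\eta=M2^M$. Suppose that $h\ge24M$. Let $r=h/(8M)$, and let $c$ be an $r$-labeling of $\Ball(x,2h)$. We claim that some label exceeds $M$.

Assume otherwise. More than $D$ clusters of $\C(h)$ meet the target of $x$, and they all lie in $\Ball(x,2h)$. In each such cluster $A$, fix a point and let $A_i$ be its cluster in $\C(ih/M)$, for $0\le i\le M$. The sets $c(A_0)\subseteq\dots\subseteq c(A_M)$ are nonempty subsets of $\{1,\ldots,M\}$, so $c(A_i)=c(A_{i+1})$ for some $i<M$. Since $D\ge M2^M$, two distinct clusters $A$ and $B$ have the same such index $i$ and the same set of labels at that index. Every point of $A_{i+1}\cup B_{i+1}$ is then within distance $4r$ of a point of $A_i$. Hence
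\[
\diam(A_{i+1}\cup B_{i+1})\le ih/M+8r=(i+1)h/M,
\]
which contradicts \eqref{eq:sep}.

A point $x'$ with $c(x')>M$ satisfies $V(x',3h/(24M))\le V(x,3h)/M$. Repeating the argument $\lfloor\log_{24M}h\rfloor$ times gives
\[
V(x,3h)\ge M^{\lfloor\log_{24M}h\rfloor}\ge h^{1-\eta}/M.
\]
These inequalities also hold when $1\le h<24M$.
\end{proof}

For the next lemma, observe that a growing cluster enters each cell only once. At a typical height, then, few of its cells are recent. We show that the recent cells, recorded at all resolutions, are enough to identify the cluster.

\begin{lemma}\label{lem:coding}
Let $q\ge1$ and $J\ge2$ be integers, let $h>0$, and let $F\subseteq\C(h)$. Put $e_j=h/(6\cdot2^j)$. For $1\le j\le J$, let $c_j$ assign positive integers to the points of the clusters of $F$, so that points with the same value are within distance $e_j$. Call $A\in F$ \emph{simple} if
\begin{itemize}
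\item[(i)] $A$ contains at most $2^{2^{J-2}}$ clusters of $\C(h/2)$, and
\item[(ii)] $c_j(x)\le q2^j$ for all $x\in A$ and $1\le j\le J$.
\end{itemize}
Then $F$ has at most $(q2^{J+1})^{5qJ}$ simple clusters.
\end{lemma}

\begin{proof}
Let $\Delta_j=h/2^j$ and $\Gamma=\{h/2+i\Delta_J\mid0\le i<2^{J-1}\}$. For a simple cluster $A$, take the point $x_A$ of Proposition~\ref{prop:chain}, and let $A(t)$ be its cluster in $\C(t)$. Given $\tau\in\Gamma$, define the nested sets
\[
A_1=\emptyset,\qquad A_j=A(\tau-\Delta_j)\ \text{ for }2\le j\le J,\qquad A_{J+1}=A(\tau),
\]
and the set of recent cells
\[
N(A,\tau)=\{(j,\ell)\mid1\le j\le J,\ \ell\in c_j(A_{j+1})\setminus c_j(A_j)\}.
\]

\noindent{\bf Choosing a short code.} A pair $(j,\ell)$ belongs to $N(A,\tau)$ for at most $2^{J-j}$ values $\tau\in\Gamma$. For $j=1$, this is the size of $\Gamma$. For $j\ge2$, it holds because the first height $t$ with $\ell\in c_j(A(t))$ must lie in $(\tau-\Delta_j,\tau]$. By (ii),
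\[
\sum_{\tau\in\Gamma}|N(A,\tau)|\le\sum_{j=1}^Jq2^j\cdot2^{J-j}=qJ2^J.
\]
So fewer than $2^{J-2}$ values $\tau$ have $|N(A,\tau)|>4qJ$. By (i) and the choice of $x_A$, at most $2^{J-2}$ values $\tau$ have $A(\tau)\ne A(\tau+\Delta_J)$. Hence some $\tau\in\Gamma$ satisfies both
\[
|N(A,\tau)|\le4qJ\qquad\text{and}\qquad A(\tau)\in\C(\tau+\Delta_J).
\]
We encode $A$ by this $\tau$ and by $N(A,\tau)$. There are fewer than $q2^{J+1}$ possible pairs $(j,\ell)$, so the number of codes is at most $2^{J-1}(q2^{J+1})^{4qJ}\le(q2^{J+1})^{5qJ}$.

\medskip
\noindent{\bf The codes are distinct.} Suppose that two distinct simple clusters $A$ and $B$ have the same code, and let $a\in A(\tau)$ and $b\in B(\tau)$. Let $j$ be the largest index in $\{1,\ldots,J+1\}$ such that
\[
\dist(a,A_j)>2e_j\qquad\text{or}\qquad\dist(b,B_j)>2e_j.
\]
Here the distance to a set is the distance to its nearest point, and it is infinite for the empty set. The condition holds for $j=1$ and fails for $j=J+1$, so $1\le j\le J$. By symmetry, assume that $\dist(a,A_j)>2e_j$.

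By the maximality of $j$, there are $a'\in A_{j+1}$ and $b'\in B_{j+1}$ within distance $2e_{j+1}=e_j$ of $a$ and $b$, respectively. The label $c_j(a')$ does not occur in $A_j$, for otherwise $\dist(a,A_j)\le2e_j$. Thus $(j,c_j(a'))\in N(A,\tau)=N(B,\tau)$, and some $a''\in B_{j+1}$ is within distance $e_j$ of $a'$. The triangle inequality along $a,a',a'',b',b$ gives
\[
\dist(a,b)\le3e_j+\diam(B_{j+1})=\Delta_{j+1}+\diam(B_{j+1}).
\]
The right-hand side is at most $\tau$ if $j<J$, and at most $\tau+\Delta_{J+1}$ if $j=J$. Since $a$ and $b$ were arbitrary, $\diam(A(\tau)\cup B(\tau))\le\tau+\Delta_J$. But $A(\tau)$ and $B(\tau)$ are distinct clusters of $\C(\tau+\Delta_J)$, which contradicts \eqref{eq:sep}.
\end{proof}

In a $(D,H)$-core, for $1\le h\le H$ and $v>0$, let $m(h,v)$ be the number of clusters of $\C(h)$ that meet the target of some $z\in Z$ with $V(z,6h)\le v$.

\begin{lemma}\label{lem:step}
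Let $q\ge1$ and $J\ge2$ be integers, and let $168\cdot2^J\le h\le H$. Suppose that $m=m(h,v)$ is positive and that
\begin{equation}\label{eq:crowded}
\max\{D,\ m/k\}\ge2(q2^{J+1})^{5qJ}.
\end{equation}
Then at least one of the following holds:
\begin{itemize}
\item[(a)] $m(h/7,v)\ge2^{2^{J-2}}\,m/4$;
\item[(b)] $\displaystyle m\Big(\frac h{168\cdot2^j},\frac v{q2^j}\Big)\ge\frac m{4\cdot2^j}$ for some $j\in\{1,\ldots,J\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:families} with $Z'=\{z\in Z\mid V(z,6h)\le v\}$. It partitions the $m$ clusters into at most $\min\{k,m/D\}$ families. Let $r_j=h/(24\cdot2^j)$, so that $7\le r_j\le h$ for $1\le j\le J$. For a family with center $z$, let $c_j$ be an $r_j$-labeling of $\Ball(z,5h)$. Since $4r_j=e_j$, Lemma~\ref{lem:coding} applies to each family. By \eqref{eq:crowded}, at most $m/2$ of the $m$ clusters are simple. So one of the following cases occurs.

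\medskip
\noindent{\bf Case 1.} At least $m/4$ clusters violate condition (i) of Lemma~\ref{lem:coding}.

Let $A$ be one of them, and let $z$ be the center of its family. For every $x\in A$, we have $\Ball(z(x),6h/7)\subseteq\Ball(z,6h)$, because $5h+1+6h/7\le6h$. Hence every cluster of $\C(h/7)$ inside $A$ is counted by $m(h/7,v)$. There are more than $2^{2^{J-2}}$ such clusters, so (a) holds.

\medskip
\noindent{\bf Case 2.} At least $m/4$ clusters violate condition (ii) of Lemma~\ref{lem:coding}.

Since $\sum_{j=1}^J2^{-j}<1$, there is an index $j$ such that at least $m/(4\cdot2^j)$ clusters contain a point $x$ with $c_j(x)>q2^j$. Let $h'=r_j/7=h/(168\cdot2^j)\ge1$. For such a point $x$, Proposition~\ref{prop:labels} gives
\[
V(z(x),6h')\le V(x,r_j)\le\frac v{q2^j}.
\]
So the cluster of $x$ in $\C(h')$ is counted by $m(h',v/(q2^j))$, and (b) holds.
\end{proof}

From now on we write
\begin{equation}\label{eq:Salpha}
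S=\ln n\quad\text{and}\quad\kappa=\ln k,\qquad\text{so that \eqref{eq:theta} becomes}\qquad S^\alpha=\frac{S\ln S}{\kappa}.
\end{equation}

\begin{theorem}\label{thm:upper-nk}
If $k\le\sqrt n$ and $k\to\infty$, then $\ln\rho(n,k)\le(1+o(1))\min\{\kappa,\ \theta(\kappa+\ln S)\}$, uniformly in $n$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/8)$, and let $k$ be sufficiently large in terms of $\eta$. Then $S\ge2\kappa$ is also large.

First take $D=c_\eta$ and $H=R/(10D^6)$. If $H\ge1$, then Proposition~\ref{prop:core} and Lemma~\ref{lem:linear} give $H^{1-\eta}\le c_\eta k$. As $\eta$ is arbitrary, $\ln R\le(1+o(1))\kappa$. If $\ln S>\kappa$, then $\alpha>1$ and $\theta>1/2$, so the minimum in the statement is $\kappa$ and we are done.

We may therefore assume that $\ln S\le\kappa$, and it remains to prove that $\ln R\le(1+O(\eta))\,\theta(\kappa+\ln S)$. By \eqref{eq:Salpha}, we have $0<\alpha\le1$, and hence $\theta\ge\alpha/2$. For every $\psi\in[\kappa,2S]$,
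\begin{equation}\label{eq:psi}
\psi^\alpha\ge\psi\,(2S)^{\alpha-1}\ge\frac{\psi\ln S}{2\kappa}\ge\frac{\ln S}2.
\end{equation}
Taking $\psi=\kappa$ shows that $\alpha\ge1/\ln\kappa$. Now set $D=\exp(\kappa^{1-\eta})$ and $H=R/(10D^6)$. Since $\ln(10D^6)=o(\theta\kappa)$, it suffices to bound $\ln H$. We may assume that $H\ge1$ and work in a $(D,H)$-core.

\medskip
\noindent{\bf The descent.} We maintain a pair $(h,v)$, initially $(H,|Z|)$, together with the quantities
\[
m=m(h,v)\qquad\text{and}\qquad\psi=\kappa+\ln(m/v).
\]
We will keep $1\le h\le H$ and $m\ge v$. Both hold initially, by the definition of a core. They imply that $m>0$, and so $v\ge1$. It follows that $\kappa\le\psi\le2S$ and that $\ln(m/k)\ge\psi-2\kappa$. By considering the cases $\psi\le3\kappa$ and $\psi>3\kappa$, we get
\begin{equation}\label{eq:supply}
\ln\max\{D,m/k\}\ge\psi^{1-\eta}/3.
\end{equation}

Let $w=\ln\ln S$. As long as $h\ge(2S)^{\alpha(1+\eta)}$, we apply Lemma~\ref{lem:step} with $q=\lceil\psi^{1-2\eta}\rceil$ and with the least integer $J$ such that $2^{J-2}\ge w\psi^\alpha$. Let us check its hypotheses. By \eqref{eq:psi}, we have $J\ge2$ and
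\begin{equation}\label{eq:ratio}
168\cdot2^J\le1344\,w\,\psi^\alpha\le\psi^{\alpha(1+\eta)}\le h.
\end{equation}
In particular, $J=O(\ln\psi)$. The logarithm of the right-hand side of \eqref{eq:crowded} is thus $O(\psi^{1-2\eta}\ln^2\psi)$, and \eqref{eq:crowded} follows from \eqref{eq:supply}. We then replace $(h,v)$ with the pair that appears in an alternative, (a) or (b), that holds.

\medskip
\noindent{\bf Steps of type (b).} Such a step multiplies $m/v$ by at least $q/4\ge1$, so $\psi$ does not decrease. It divides $h$ by $\lambda=168\cdot2^j$, and \eqref{eq:ratio} gives $\lambda\le\psi^{\alpha(1+\eta)}\le h$. It divides $v$ by
\begin{equation}\label{eq:volume}
q2^j=\frac{\lambda q}{168}\ge\lambda\,\psi^{1-3\eta}\ge\lambda^{1+(1-4\eta)/\alpha}\ge\lambda^{(1-4\eta)/\theta},
\end{equation}
where the last inequality uses $1/\theta=1+1/\alpha$.

\medskip
\noindent{\bf Steps of type (a).} Such a step divides $h$ by $7\le h$ and leaves $v$ unchanged. By \eqref{eq:psi}, it increases $\psi$ by at least
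\[
2^{J-2}\ln2-\ln4\ge\frac{w\psi^\alpha}2\ge\psi\cdot\frac w4\cdot\frac{\ln S}\kappa.
\]
Since $\ln S\le\kappa$, Bernoulli's inequality shows that $\psi$ is multiplied by at least $(1+w/4)^{\ln S/\kappa}$. Over the whole descent, $\psi$ grows by a factor of at most $2S/\kappa\le S^\alpha$. Hence the number $f$ of steps of type (a) satisfies
\[
f\le\frac{\alpha\kappa}{\ln(1+w/4)}=o(\theta\kappa).
\]

\noindent{\bf The end of the descent.} Both types of step preserve the invariants and divide $h$ by at least $7$. So the descent stops at a pair $(h,v)$ with $1\le h<(2S)^{\alpha(1+\eta)}$. Let $P$ be the product of the numbers $\lambda$ over all steps of type (b), so that $H=7^fPh$.

By \eqref{eq:volume}, we have $P^{(1-4\eta)/\theta}\,v\le|Z|\le k$. Since $m(h,v)>0$, Lemma~\ref{lem:linear} gives $v\ge h^{1-\eta}/c_\eta$. Together, these inequalities imply
\[
\ln P\le\frac{\theta(\kappa+\ln c_\eta)}{1-4\eta}-\theta\ln h.
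\]
Using $(1-\theta)\alpha=\theta$, we conclude that
\begin{align*}
\ln H&\le f\ln7+\frac{\theta(\kappa+\ln c_\eta)}{1-4\eta}+(1-\theta)\ln h\\
&\le o(\theta\kappa)+\frac{\theta\kappa}{1-4\eta}+(1+\eta)\,\theta\ln(2S)
\ \le\ (1+O(\eta))\,\theta(\kappa+\ln S).\qedhere
\end{align*}
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

Our instances are built from spaces in which \complink arrives at many equidistant clusters. From that moment on, these clusters behave like equidistant points, so they can serve as the points of a larger instance.

\begin{definition}
An \emph{$(m,h)$-block} is a finite metric space of diameter at most $h$, together with a partition into $m$ \emph{parts} of equal size, such that
\begin{itemize}
\item[(i)] some execution of \complink reaches this partition using only merges of height less than $h$;
\item[(ii)] $\dcl(A,B)=h$ for every two distinct parts $A$ and $B$.
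\end{itemize}
The \emph{width} of a block is the least number of sets of diameter at most $2$ that cover it.
\end{definition}

If we delete some of the parts of a block, the merges inside the other parts remain valid. The result is again a block, and its width is no larger.

\medskip
\noindent{\bf The gadget.} For integers $s>L\ge1$, the space $G(L,s)$ has point set $\{0,1\}^s\times\{1,\ldots,s\}$. We think of $u\in\{0,1\}^s$ as an identifier, and of the point $(u,i)$ as displaying its $i$th bit. The \emph{position} of $(u,i)$ is $\pos(u)=u_1+\dots+u_L$, and its \emph{type} is the triple $(\pos(u),i,u_i)$. For distinct points $(u,i)$ and $(v,j)$, let $\delta=|\pos(u)-\pos(v)|$ and define
\[
\dist\big((u,i),(v,j)\big)=
\begin{cases}
\delta+2&\text{if }i=j>\delta\text{ and }u_i\ne v_j,\\
\delta+1&\text{otherwise.}
\end{cases}
\]
This is a metric, since it is the sum of the pseudometric $\delta$ and a symmetric function with values in $\{1,2\}$ on distinct points. The distance between two distinct points depends only on their types, and it is $1$ when the types are equal. There are at most $2s(L+1)$ types, each with at most $2^s$ points.

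\begin{proposition}\label{prop:gadget}
$G(L,s)$ is a $(2^{s-L},L+2)$-block with parts of size $s2^L$ and width at most $L+1$.
\end{proposition}

\begin{proof}
All distances are at most $L+2$. Points with the same position are within distance $2$, which gives the bound on the width. For $0\le\ell\le L$, let $\mathcal P_\ell$ be the partition of the points $(u,i)$ according to $(u_{\ell+1},\ldots,u_s)$.

Every class of $\mathcal P_\ell$ has diameter at most $\ell+1$. Indeed, two of its points have $\delta\le\ell$. If $\delta=\ell$, then their identifiers agree on all bits with index larger than $\delta$, so their distance is $\delta+1$.

Two distinct classes $A$ and $B$ of $\mathcal P_\ell$ satisfy $\dcl(A,B)\ge\ell+2$. To see this, note that the positions in a class form an integer interval $\{p,\ldots,p+\ell\}$. If the intervals of $A$ and $B$ differ, then some pair in $A\times B$ has $\delta\ge\ell+1$. If they coincide, take an identifier $u$ of lowest position in $A$, an identifier $v$ of highest position in $B$, and an index $i>\ell$ with $u_i\ne v_i$. The points $(u,i)$ and $(v,i)$ are at distance $\ell+2$.

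Let $\mathcal P_{-1}$ be the partition into singletons. Once $\mathcal P_{\ell-1}$ has been reached, every available merge has cost $\dcl$ at least $\ell+1$, and every merge inside a class of $\mathcal P_\ell$ has cost at most $\ell+1$. So \complink can go from $\mathcal P_{\ell-1}$ to $\mathcal P_\ell$ with merges of height $\ell+1$. We take the classes of $\mathcal P_L$ as the parts.
\end{proof}

\begin{proposition}\label{prop:compose}
Let $s>L\ge1$. Suppose that there is a $(2^s,h)$-block with parts of size $\sigma$ and width at most $\omega$. Then there is a $(2^{s-L},(L+2)h)$-block with parts of size $s2^L\sigma$ and width at most $2s(L+1)\omega$.
\end{proposition}

\begin{proof}
Let $\dist_G$ be the metric of $G(L,s)$. For each type that occurs in $G(L,s)$, take a copy of the given block. In this copy, keep one part $A_x$ for each point $x$ of that type, and delete the other parts. Distances inside a copy are unchanged. If $x$ and $y$ have different types, then every point of $A_x$ is placed at distance $h\cdot\dist_G(x,y)$ from every point of $A_y$.

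Distances between different copies depend only on the copies, form a metric on the set of copies, and are at least $h$. Distances inside a copy are at most $h$. So we obtain a metric space, with diameter at most $(L+2)h$ and width at most $2s(L+1)\omega$.

Interleave the executions inside the copies in order of height. This is a valid execution, because all these merges have height less than $h$, while $\dcl$ is at least $h$ for clusters in different copies. It arrives at the clusters $A_x$. For all $x\ne y$, we now have
\[
\dcl(A_x,A_y)=h\cdot\dist_G(x,y).
\]
For different types this holds by definition, and for equal types both sides are $h$. The execution can therefore continue as in Proposition~\ref{prop:gadget}, with each point $x$ replaced by $A_x$ and all heights multiplied by $h$.
\end{proof}

\begin{proposition}\label{prop:instance}
Let $L_0,L\ge1$ and $d\ge0$ be integers, and let $s=\lceil\log_2(k+1)\rceil+dL$. If
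\begin{align}
(L_0+1)\big(2s(L+1)\big)^d&\le k\qquad\text{and}\label{eq:width}\\
(k+1)(s+L_0)2^{L_0}\big(s2^L\big)^d&\le n,\label{eq:size}
\end{align}
then $\rho(n,k)\ge L_0L^d/2$.
\end{proposition}

\begin{proof}
Start with $G(L_0,s+L_0)$, which is a $(2^s,L_0+2)$-block. Apply Proposition~\ref{prop:compose} $d$ times, with identifier lengths $s,\,s-L,\,\ldots,\,s-(d-1)L$. This gives a block with $2^{s-dL}\ge k+1$ parts and with $h=(L_0+2)(L+2)^d$. Keep exactly $k+1$ parts.

The resulting space has at most $n$ points by \eqref{eq:size}. Its width is at most $k$ by \eqref{eq:width}, so $\OPT(k)\le2$. Some execution reaches the $k+1$ parts, and its next merge produces a $k$-clustering of cost $h$.
\end{proof}

This bound does not depend on how ties are broken. Given an execution, let $U(x,y)$ be the number of the iteration at which $x$ and $y$ first share a cluster, with $U(x,x)=0$. Then $U$ is an ultrametric, so $\dist+\epsilon U$ is a metric. At iteration $i$, this perturbation adds $\epsilon i$ to $\dcl$ for the pair that is merged, and it adds more for every other pair. The given execution thus becomes the only one, and its approximation ratio changes arbitrarily little as $\epsilon\to0$.

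\begin{theorem}\label{thm:lower}
If $k\le\sqrt n$ and $k\to\infty$, then $\ln\rho(n,k)\ge(1-o(1))\min\{\kappa,\ \theta(\kappa+\ln S)\}$, uniformly in $n$.
\end{theorem}

The proof consists of choosing $L_0$, $L$ and $d$ in Proposition~\ref{prop:instance}, and it is given in Appendix~\ref{app:parameters}. We can now derive the results stated in the introduction.

\begin{proof}[Proof of Theorems~\ref{thm:A} and~\ref{thm:B}]
Theorems~\ref{thm:upper-nk} and~\ref{thm:lower} give the case $k\le\sqrt n$ of Theorem~\ref{thm:B}.

For $k=\lfloor\sqrt n\rfloor$, we have $\kappa=(1/2+o(1))S$ and $\theta=(1+o(1))\ln\ln S/\ln S$. Theorem~\ref{thm:lower} then gives
\[
\ln\rho(n,\lfloor\sqrt n\rfloor)\ge\Big(\frac12-o(1)\Big)\frac{\ln n\,\ln\ln\ln n}{\ln\ln n}.
\]
Together with Theorem~\ref{thm:upper-n}, this proves Theorem~\ref{thm:A}.

Finally, let $\sqrt n\le k\le n/2$, and put $n_0=\lfloor n/2\rfloor$ and $k_0=\lfloor\sqrt{n_0}\rfloor$. To an instance for $(n_0,k_0)$, add $k-k_0$ points that are very far from it and from each other. They remain singletons both in the optimal $k$-clustering and in the one built by \complink. Hence $\rho(n,k)\ge\rho(n_0,k_0)=\rho(n)^{1-o(1)}$. The inequality $\rho(n,k)\le\rho(n)$ holds by definition.
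\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:parameters}

Fix $\eta\in(0,1/8)$, and let $k$ be sufficiently large in terms of $\eta$. Recall that $\kappa\le S/2$. It suffices to find parameters that satisfy \eqref{eq:width} and \eqref{eq:size} and for which
\[
\ln(L_0L^d/2)\ge(1-O(\eta))\min\{\kappa,\ \theta(\kappa+\ln S)\}.
\]

\noindent{\bf Case 1.} $\ln S\le\eta\kappa$.

By \eqref{eq:Salpha}, we have $0<\alpha\le1$ and $S^\alpha\ge2\ln S\to\infty$. Set
\[
L_0=1,\qquad L=\big\lfloor S^{\alpha(1-\eta)}\big\rfloor,\qquad d=\Big\lfloor\frac{(1-\eta)\kappa}{(1+\alpha)\ln S}\Big\rfloor.
\]
Then $dL\le(\kappa/\ln S)\,S^{\alpha}S^{-\alpha\eta}=S\cdot S^{-\alpha\eta}=o(S)$. It follows that $s\le S/(2\ln2)+o(S)\le S$ and that $2s(L+1)\le S^{1+\alpha}$. The left-hand side of \eqref{eq:width} is thus at most $2k^{1-\eta}\le k$. The logarithm of the left-hand side of \eqref{eq:size} is at most
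\[
\kappa+d\ln S+o(S)\le(2-\eta)\kappa+o(S)\le S.
\]
So both conditions hold.

Since $\kappa/((1+\alpha)\ln S)\ge1/(2\eta)$, we have $d\ge(1-3\eta)\kappa/((1+\alpha)\ln S)\ge1$. Also, $\ln L\ge(1-2\eta)\alpha\ln S\to\infty$. Therefore,
\[
\ln(L_0L^d/2)\ge(1-O(\eta))\,\theta\kappa\ge(1-O(\eta))\,\theta(\kappa+\ln S).
\]

\noindent{\bf Case 2.} $\ln S>\eta\kappa$.

Here $\alpha=1+(\ln\ln S-\ln\kappa)/\ln S=1+o(1)$, so $\theta=1/2+o(1)$. With $\mu=\min\{\kappa,\ln S\}$, we get
\[
\min\{\kappa,\ \theta(\kappa+\ln S)\}=(1+o(1))\,\frac{\kappa+\mu}2.
\]
Set
\[
L_0=\lfloor e^\mu/2\rfloor,\qquad L=\big\lfloor e^{\sqrt\kappa}\big\rfloor,\qquad d=\Big\lfloor\frac{(1-\eta)(\kappa-\mu)}{2\sqrt\kappa}\Big\rfloor.
\]
Then $s\le e^{(1+o(1))\sqrt\kappa}$, and so $2s(L+1)\le e^{2\sqrt\kappa/(1-\eta)}$. The left-hand side of \eqref{eq:width} is thus at most $e^\mu e^{\kappa-\mu}=k$. Since $L_0\le S/2$ and $S>e^{\eta\kappa}$, the logarithm of the left-hand side of \eqref{eq:size} is at most
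\[
L_0+\ln(s+L_0)+e^{O(\sqrt\kappa)}\le S/2+o(S)\le S.
\]
So both conditions hold. Finally,
\[
\ln(L_0L^d/2)\ge\mu+(1-\eta)\frac{\kappa-\mu}2-O(\sqrt\kappa)\ge(1-2\eta)\,\frac{\kappa+\mu}2.
\]
This completes the proof.\qed

\section{A counting inequality}

We used the following classical estimate for partitions into distinct parts.

\begin{proposition}\label{prop:partitions}
For $K>0$, there are at most $e^{2\sqrt K}$ sets of positive integers whose sum is at most $K$.
\end{proposition}

\begin{proof}
Let $\beta=1/\sqrt K$. Each such set $Q$ satisfies $1\le e^{\beta K}\prod_{i\in Q}e^{-\beta i}$. Summing the right-hand side over all finite sets $Q$ bounds the count by
\[
e^{\beta K}\prod_{i\ge1}(1+e^{-\beta i})\le\exp\Big(\beta K+\frac1{e^\beta-1}\Big)\le\exp\Big(\beta K+\frac1\beta\Big)=e^{2\sqrt K}.\qedhere
\]
\end{proof}

\end{document}
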